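# Prescribed Performance in Integrator Networks with Unknown Time-varying Gains: The Optimal Order of Accuracy under Bounded Inputs and Noisy Relative Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much accuracy is lost to unknown time-varying gains in distributed tracking. The agents are drift-free $n$th-order integrators whose gains have unknown, non-identical signs and magnitudes in a known interval $[1,\gamma]$. Inputs are bounded by $U>1$, the leader's $n$th derivative is bounded by $1$, and only relative outputs are measured, with error at most $\epsilon$. The agents share a clock and relay data along the edges without delay. For constant gains, the neighborhood errors can be brought into a band of width $O(\epsilon)$ on every leader-rooted digraph. For time-varying gains, the narrowest band that can be guaranteed on all digraphs of depth $H$ has width $\Theta(\epsilon\log H)$, for every fixed $n$, $\gamma>1$ and $U>1$. The lower bound holds for all causal protocols on directed trees, even if the gains are smooth and vary arbitrarily little and slowly. The upper bound is attained by an indirect design in which agents take turns switching off their inputs to serve as references for a cascade of filters. In contrast, on a first-order chain of $N$ agents with positive gains and a synchronized start, the best time-invariant memoryless Lipschitz protocol has width $\Theta(\epsilon N^{1/k})$, where $\gamma^{k-1}<U<\gamma^k$.

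***Index terms***—Multi-agent systems, unknown time-varying gains, prescribed performance, fundamental limitations.

## I. Introduction

Prescribed performance control and funnel control keep an error inside an envelope chosen by the designer [2], [3]. In networks, a main attraction is that the envelope of the neighborhood errors need not depend on the topology [4], [5]. Topology-independent accuracy is also the aim of recent scale-free adaptive designs [6].

Li, Wang and Huang [1] pursue this goal for agents whose gains have unknown signs and vary in time. Their framework is indirect: a distributed filter reconstructs the leader's output, and a local controller tracks the filter. Later indirect designs treat arbitrary initial conditions [7] and switching graphs [8]. In [1], each agent measures its own state exactly, and no input bound is fixed in advance. The accuracy is then arbitrary whether or not the gains vary. Our first question is whether time-varying gains remain compatible with topology-independent accuracy when sensing is relative and noisy and inputs are bounded.

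Known limitations do not answer this. String instability has been proved for linear controllers [9], and for identical nonlinear digital controllers under additive disturbances [10]. Closest to our setting is gradient clock synchronization, where the optimal error between neighbors is logarithmic in the diameter [11]–[13]. There the links are two-way, the dynamics are of first order, and the available rate correction must exceed the rate uncertainty. None of these conditions is imposed here.

Our second question is whether the indirect framework achieves anything that a memoryless feedback, as in the low-complexity designs [4], [5], cannot.

We answer both questions for drift-free integrators, with delay-free relaying along the edges.

1. Constant unknown gains permit topology-independent steady-state accuracy. Time-varying gains do not: on a directed tree of large depth $H$, every causal protocol loses a factor of order $\log H$.
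2. This is the whole loss. An indirect protocol attains it on every leader-rooted digraph, for every order, all unknown signs, any known gain ratio and any positive input margin.
3. On first-order chains, time-invariant memoryless protocols lose a power of the length. We find the exponent for positive gains and a synchronized start, unless $U$ is a power of $\gamma$.

Two ideas are borrowed. Using stationary teammates as landmarks comes from cooperative positioning [14]. Hiding a ramp of displacements in the measurement errors, and repeating this at shorter scales, comes from [11], [12]. The new ingredients are the filter cascade and a weighted average of accelerations and errors that downstream agents cannot influence. The latter makes the lower bound sharp for every order.

Section II states the problem. Section III gives the design, Section IV proves its optimality and the two comparisons, and Section V concludes.

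*Notations*: $\|\cdot\|$ is the maximum norm or its induced norm, and $\mathbf 1$ is a vector of ones. For a sampling period $q$, write $x[l]=x(lq)$ and $\nabla x[l]=x[l]-x[l-1]$. We use the standard facts

$$\nabla^nx[l]=q^n\int_{[0,1]^n}x^{(n)}\big((l-\theta_1-\dots-\theta_n)q\big)\,d\theta, \tag{1}$$

$$\sup_{[(l-n)q,\,lq]}|x|\le C_n\Big(\max_{0\le j\le n}|x[l-j]|+q^n\sup|x^{(n)}|\Big). \tag{2}$$

*Graph Theory*: Node $0$ is the leader and nodes $1,\dots,N$ are the agents. For $i\ge1$, the weight $p_{ij}$ is positive if there is an edge from $j$ to $i$ and zero otherwise, with $\sum_jp_{ij}=1$. Setting $p_{00}=1$ and $p_{0j}=0$ for $j\ge1$ makes $P=[p_{ij}]$ stochastic. An *ancestor* of $i$ is a node with a directed path to $i$. The depth $d_i$ is the distance from $0$ to $i$, and $H=\max_i d_i$. The *chain* is the graph $0\to1\to\dots\to N$.

## II. Preliminaries and Problem Statement

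### A. Problem Formulation

The agents and their measurements are

$$y_i^{(n)}=g_i(t)u_i,\quad |u_i|\le U,\qquad \tilde y_{ij}=y_i-y_j+\eta_{ij}\quad(p_{ij}>0). \tag{3}$$

The tracking errors are $e_i=y_i-y_0$. The neighborhood errors are $z_i=\sum_jp_{ij}(y_i-y_j)$, so $z=(I-P)y$.

**Assumption 1.** The leader is an ancestor of every agent.

**Assumption 2.** $|y_0^{(n)}|\le1<U$ and $|\eta_{ij}|\le\epsilon$, where $\epsilon>0$.

**Assumption 3.** Each $g_i$ has a fixed unknown sign, and $1\le|g_i(t)|\le\gamma$, where $\gamma>1$.

A *scenario* is a choice of measurable functions $y_0^{(n)},g_i,\eta_{ij}$ satisfying these assumptions. The initial states are fixed. The start is *synchronized* if all of them equal the leader's initial state.

A *protocol* computes each $u_i$ causally from $y_0,\dots,y_0^{(n)}$ and the measurements of $i$ and its ancestors. It may be nonlinear, dynamic, time-varying and different for each agent. It may use the graph and all the bounds. We require only well-posedness: in every scenario, the equations of any agent and its ancestors have a unique solution on every interval $[0,t]$.

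**Definition 1.** A protocol *holds the width* $\rho$ if there is a time $t_0$ such that $\|z(t)\|\le\rho$ for all $t\ge t_0$ and all scenarios. The infimum of these widths over all protocols is denoted by $\rho^*$.

The objective is to determine the order of $\rho^*$.

**Remark 1.** A protocol that enforces $|z_i(t)|<(\rho_0-\rho_\infty)e^{-\iota t}+\rho_\infty$ holds every width above $\rho_\infty$. Conversely, a protocol that holds $\rho$ enforces this envelope for any $\iota>0$ and $\rho_\infty>\rho$, if $\rho_0$ is large enough. Thus $\rho^*$ is the infimum of the residual errors that can be prescribed. The two unit bounds in Assumptions 2 and 3 only fix the units of time and input. State-dependent gains satisfying the bounds are covered, since along a solution they are functions of time.

### B. Some Useful Lemmas

The first lemma is a nested relay construction, in the spirit of [15], [16].

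**Lemma 1.** Let $\tau\ge1$ be an integer and $0<a\le A$. A sequence $x$ is measured with error at most $\eta$, and a command $\sigma[l]\in\{-1,1\}$ is chosen at each multiple $l$ of $\tau$. Suppose that, whatever the commands, for $l\ge l_0$,

$$|\nabla^nx[l+1]|\le A,\qquad \sigma[l]\sum_{j=1}^{\tau}\nabla^nx[l+j]\ge a\tau\quad\text{when }\tau\mid l. \tag{4}$$

Then a causal rule depending only on $(n,\tau,a,A,\eta)$ ensures

$$|x[l]|\le C(\eta+A\tau^n),\qquad l\ge l_1 .$$

Here $C$ depends only on $n$ and $A/a$. The instant $l_1$ depends only on the parameters, on $l_0$, and on a bound for $x[l_0-n+1],\dots,x[l_0]$. One can take $l_1=0$ if $x[l]=0$ for $l\le0$, $|\nabla^nx|\le A$ at all times, and $l_0\le\tau$.

***Proof***: See the Appendix. ∎

The second lemma produces displacements of finite duration from a change of gain alone. Let

$$\mathcal F=\Big\{f\in L^\infty(0,\infty):\ |f|\le2U,\ \int_0^\infty e^{-s}f(s)\,ds\ge\tfrac14\Big\}.$$

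**Lemma 2.** There is $K=K(n,U)$ such that each $f\in\mathcal F$ can be assigned a smooth function $\psi_f$ and a function $h_f$, both compactly supported in $(0,\infty)$, with

$$h_f^{(n)}=\psi_ff,\qquad \int_0^\infty e^{-s}h_f^{(n)}(s)\,ds=1,\qquad |\psi_f|,\ |\dot\psi_f|,\ |h_f|\le K .$$

Moreover, if $f,\bar f\in\mathcal F$ and $f-\bar f=w^{(n)}$, then $|h_f-h_{\bar f}|\le K\sup|w|$.

***Proof***: See the Appendix. ∎

## III. Distributed Control Design with Logarithmic Width

As in [1], a filter generates a reference for each agent and a local controller tracks it. Here, however, an agent knows neither its own output nor the motion produced by its input, so it must first measure that motion. Set

$$M=\Big\lceil\frac{40\gamma U}{U-1}\Big\rceil,\quad \delta=2^nM\epsilon,\quad \Lambda=\lceil\log_2H\rceil,\quad q^n=\frac{2(3\Lambda+4)\delta}{U-1}. \tag{5}$$

In this section, $C$ denotes constants depending only on $n,\gamma,U$.

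### A. Filter Design and Analysis

*1) Measuring one's own motion.* Fix a shortest-path tree rooted at the leader. Slot $j$ is the interval $[jnq,(j+1)nq)$. Agent $i$ *coasts*, that is, applies $u_i=0$, in every slot $j$ with

$$j\equiv d_i\quad\text{or}\quad j\equiv d_i+1\pmod M. \tag{6}$$

Let $jn<l\le(j+1)n$. The window $[(l-n)q,lq]$ is covered by slots $j-1$ and $j$.

- If $d_i\ge M$, one of $i$ and its $M-1$ nearest tree ancestors has depth congruent to $j-1$. Call it $b$. It coasts throughout the window, so $\nabla^ny_b[l]=0$ whatever its gain.
- If $d_i<M$, take $b=0$.

In both cases $\nabla^ny_b[l]$ is known. Summing measurements along the tree gives $y_i-y_b$ within $M\epsilon$. Adding $\nabla^ny_b[l]$ to the $n$th difference of this sum gives an estimate $\hat a_i[l]$ with

$$\nabla^ny=\hat a+\varpi,\qquad\|\varpi\|\le\delta, \tag{7}$$

where $\hat a_0=\nabla^ny_0$. This holds for $l\ge n$.

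At negative times, set all measurements to zero and extend $y_0$ by its Taylor polynomial of degree $n-1$. For a synchronized start, extend each $y_i$ by the same polynomial. Then (7) holds for all $l\ge1$.

*2) Filter design.* For $s=0,\dots,\Lambda$, let

$$L_s=2^{\Lambda-s},\qquad F_s=\frac1{L_s}\sum_{j=0}^{L_s-1}P^j .$$

Agent $i$ stores offsets $\xi_i^0,\dots,\xi_i^\Lambda$, which vanish for $l\le0$ and obey

$$\begin{aligned}
\nabla^n\xi^s[l]&=\nu^s[l]-\hat a[l],\\
\nu^0[l]&=\nabla^ny_0[l]\,\mathbf 1+3\delta\,\sigma^0[l-1],\\
\nu^s[l]&=F_s\nu^{s-1}[l]+3\delta\,\sigma^s[l-1],\qquad s\ge1 .
\end{aligned} \tag{8}$$

The leader's components of $\xi^s$ and $\sigma^s$ are zero. Define the virtual outputs and their residuals by

$$w^s=y+\xi^s,\qquad r^0=w^0-y_0\mathbf 1,\qquad r^s=w^s-F_sw^{s-1}.$$

Although $w^s_i$ is unknown, $r_i^s$ can be computed within $L_s\epsilon$. For $s=0$, sum the measurements along the tree and use $H\le L_0$. For $s\ge1$, use

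$$r^s=\xi^s-F_s\xi^{s-1}+\frac1{L_s}\sum_{j=0}^{L_s-1}\sum_{j'=0}^{j-1}P^{j'}z,$$

in which $z$ is measured within $\epsilon$. Agent $i$ chooses $\sigma_i^s$ by the rule of Lemma 1 for $x=r_i^s$, with $(\tau,a,A,\eta)=(1,\delta,5\delta,L_s\epsilon)$. All these computations involve only $i$ and its ancestors.

*3) Stability analysis.*

**Theorem 1.** Let Assumptions 1–3 hold, and let the inputs respect (6). Whenever (7) holds,

$$\|\nabla^nw^\Lambda\|\le\tfrac12(U+1)q^n. \tag{9}$$

After a time independent of the scenario, the samples satisfy

$$\|(I-P)w^\Lambda\|\le C\epsilon(\Lambda+1),\qquad \|w^s-y_0\mathbf 1\|\le C\epsilon H\quad(0\le s\le\Lambda). \tag{10}$$

For a synchronized start, (10) holds at all samples.

***Proof***: By (7) and (8), $\nabla^nw^s=\nu^s+\varpi$. Each $F_s$ is stochastic, so $\|\nu^\Lambda\|\le q^n+3(\Lambda+1)\delta$. Together with (5), this gives (9). Furthermore,

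$$\nabla^nr^0[l]=3\delta\sigma^0[l-1]+\varpi[l],\qquad \nabla^nr^s[l]=3\delta\sigma^s[l-1]+(I-F_s)\varpi[l].$$

The last terms have norm at most $2\delta$. Hence (4) holds for each $r_i^s$, regardless of the other loops. Lemma 1 yields $\|r^s\|\le CL_s\epsilon$ at the stated times.

Unrolling the definition of the residuals gives

$$w^s-y_0\mathbf 1=\sum_{j=0}^sF_s\cdots F_{j+1}r^j .$$

Since $\sum_jL_j\le4H$, the second bound in (10) follows. The matrices $F_j$ and $P$ commute, and $(I-P)F_j=(I-P^{L_j})/L_j$. Therefore

$$\|(I-P)w^\Lambda\|\le2\|r^\Lambda\|+\sum_{j<\Lambda}\frac{2\|r^j\|}{L_{j+1}}\le C\epsilon(\Lambda+1).\qquad∎$$

### B. Tracking Controller Design and Analysis

*1) Controller design.* Group the slots into cycles of $M$. In the first cycle, agent $i$ applies $u_i=U$ in one slot not covered by (6), and $u_i=0$ otherwise. At the end of that slot, (1) gives $|\nabla^ny_i|\ge Uq^n>\delta$. By (7), the sign of $\hat a_i$ at that sample is the sign of $g_i$.

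In each later cycle the agent applies

$$u_i=\operatorname{sgn}(g_i)\,U\sigma_i, \tag{11}$$

except while coasting. It chooses $\sigma_i$ at the beginning of the cycle by Lemma 1, applied to the exactly known sequence $x=y_i-w_i^\Lambda=-\xi_i^\Lambda$, with

$$\tau=Mn,\qquad a=\tfrac14(U-1)q^n,\qquad A=2\gamma Uq^n,\qquad\eta=0 .$$

*2) Stability analysis.*

**Theorem 2.** Under Assumptions 1–3, the protocol (6), (8), (11) keeps its offsets bounded and, after a time independent of the scenario, ensures

$$\|z(t)\|\le C\epsilon(1+\log_2H),\qquad\|e(t)\|\le C\epsilon H ,$$

where $C=C(n,\gamma,U)$. For a synchronized start, these bounds hold for all $t\ge0$.

***Proof***: By (1) and (9), $|\nabla^nx|\le A$. Consider a cycle after the first. If the window of a sample lies within the cycle and contains no coasting, then

$$\sigma_i\nabla^nx\ge Uq^n-\tfrac12(U+1)q^n=\tfrac12(U-1)q^n .$$

Every other window ends in the first slot of the cycle, or in a slot congruent to $d_i$, $d_i+1$ or $d_i+2$. These form a fraction at most $4/M$ of the windows. The mean of $\sigma_i\nabla^nx$ over the cycle is therefore at least

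$$\Big(\frac{U-1}2-\frac{10\gamma U}M\Big)q^n\ge a .$$

Lemma 1 gives $|y_i-w_i^\Lambda|\le Cq^n\le C\epsilon(\Lambda+1)$ at the stated times. With (10) and $\Lambda+1\le2H$, this proves both bounds at the samples. By (2), they extend to the times between samples. Finally, $\xi^s=w^s-y$ is bounded. ∎

**Remark 2.** The protocol uses a common clock, the bounds $U,\gamma,\epsilon,H$, and each agent's depth and tree parent. Each sample requires $O(H)$ rounds of exchanges between neighbors, which are assumed to take no time.

**Remark 3.** The bound on $e$ does not follow from the bound on $z$. Let each agent $i<N$ listen equally to $i-1$ and $N$, and let $N$ listen to $N-1$. Take $e_i=2^{N-1}-2^{N-1-i}$ for $i<N$, and $e_N=2^{N-1}$. Then $z_N=1$ and all other $z_i$ vanish. The pinned Laplacian thus has a singular value at most $2^{1-N}$. In particular, the lower bound of order $N^{-2}$ quoted after Proposition 1 of [1] fails on some digraphs.

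## IV. Optimality of the Design

### A. Lower Bound for All Protocols

**Theorem 3.** There is $c=c(n,U)>0$ such that, on the chain with $N\ge N_0$ and under Assumptions 2 and 3, no protocol holds the width $c\epsilon\log_2N$. This remains true if the gains are known to be positive and smooth with $|\dot g_i|\le\varsigma$, for any $\varsigma>0$. The threshold $N_0$ depends on $n,U,\gamma,\epsilon,\varsigma$.

***Proof***: By restricting the scenarios, we may assume $\gamma\le2$. With $K$ from Lemma 2, set

$$\theta=\frac1{128nU},\quad\omega=\frac{\theta^n}{2^{n+5}},\quad K'=K\Big(1+\frac1\omega\Big),\quad c=\frac1{24UK'} .$$

Suppose that a protocol holds $\rho=c\epsilon\log_2N$ from time $t_0$. Put

$$\mu=\frac\omega\rho,\qquad\kappa=\frac{\epsilon}{K'\rho}=\frac{24U}{\log_2N}.$$

Both tend to zero as $N\to\infty$, and we assume $\kappa\le1/4$.

Take $y_0^{(n)}\equiv1$. Call an agent *nominal* if its noise is zero and its gain is $\bar g=(1+\gamma)/2$ at all times. For $i>N$, define $y_i=y_N$. Then $z_i=y_i-y_{i-1}$ satisfies $|z_i|\le\rho$ on $[t_0,\infty)$ for every $i\ge1$, and $|y_i^{(n)}|\le2U$.

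***Phase 1: A weighted average.*** Let $L$ be a power of two and $\lambda=(\mu/L)^{1/n}$. Let $T_L$ be exponentially distributed with rate $\lambda$. Let $J_L$ be independent of it, with

$$\Pr(J_L=j)=L^{-1}(1-L^{-1})^{j-1},\qquad j\ge1,$$

so that $\mathbb EJ_L=L$. These variables serve only as weights. Write $\mathcal Ex(t)=\mathbb E\,x(t+T_L)$. For integers $a\ge0$ and times $t\ge t_0$, define

$$\Phi_i=y_i^{(n)}-\mu z_i-\frac{3Ui}N,\qquad\Psi(a,t,L)=\mathbb E\,\Phi_{a+J_L}(t+T_L).$$

Since $|\mu z_i|\le\omega\le1/16$,

$$\Psi(a,t,L)\le3U\Big(1-\frac{a+L}N\Big). \tag{12}$$

We claim that, for $\max(0,a-L)\le i\le a$,

$$\Big|\mathcal Ey_i^{(n)}(t)-\Psi(a,t,L)-\frac{3U(a+L)}N\Big|\le\frac3{16}. \tag{13}$$

The function $w=y_i-\mathbb E\,y_{a+J_L}$ satisfies $|w|\le2L\rho$ and $|w^{(n)}|\le4U$ on $[t_0,\infty)$. Because $(\mathcal Ex)'=\lambda(\mathcal Ex-x)$, the function $\mathcal Ew^{(n)}$ is Lipschitz with constant $8U\lambda$. Apply (1) to $\mathcal Ew$ on $[t,t+n\theta/\lambda]$, with step $\theta/\lambda$. This gives

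$$|\mathcal Ew^{(n)}(t)|\le\frac{2^{n+1}L\rho\lambda^n}{\theta^n}+8nU\theta=\frac18 .$$

Adding the bound on $\mu z$ proves (13).

***Phase 2: An increase that the protocol cannot cancel.*** Suppose that $a\ge L$, that all agents after $a-L$ are nominal, and that $\Psi(a,t,L)\ge1/2$. We show that changing the scenario only on the block $a-L<i\le a$ can raise $\Psi(a,t,L)$ by exactly $\kappa$.

By (12), $a<N$. By (13), the functions $f_j(s)=y^{(n)}_{a-L+j}(t+s/\lambda)$, $1\le j\le L$, belong to $\mathcal F$. Displace agent $i=a-L+j$ by

$$D_i(t')=\kappa\,\frac jL\,\lambda^{-n}\,h_{f_j}\big(\lambda(t'-t)\big),$$

with $D_i(t')=0$ for $t'\le t$. Set $D_i=0$ for $i\le a-L$. The displaced trajectory results from the original input and the gain

$$\bar g\Big(1+\kappa\,\frac jL\,\psi_{f_j}\big(\lambda(t'-t)\big)\Big).$$

This gain is smooth. For large $N$, it lies in $[1,\gamma]$ and its derivative is bounded by $2K\kappa\mu^{1/n}\le\varsigma$.

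For $j\ge2$, the difference $f_j-f_{j-1}$ is the $n$th derivative of $s\mapsto\lambda^nz_i(t+s/\lambda)$. Lemma 2 therefore gives, throughout the block and at all times,

$$|D_i-D_{i-1}|\le\kappa K\Big(\rho+\frac1{L\lambda^n}\Big)=\kappa K'\rho=\epsilon .$$

Choose the noise $\eta_{i,i-1}=D_{i-1}-D_i$ on the block. Every measurement of agents $1,\dots,a$ is then unchanged, and so is every input of these agents. By uniqueness, the displaced trajectories are the solution in the new scenario.

The agents $i>a$ may react in any way. Let $D_i$ denote the change in their trajectories as well. By causality, $D_i$ and its first $n-1$ derivatives vanish at $t$. With $X_i=\mathcal ED_i(t)$, integration by parts gives

$$\mathcal ED_i^{(n)}(t)=\lambda^nX_i=\frac\mu LX_i .$$

Thus $\mathcal E\Phi_i(t)$ changes by $\mu\big(X_{i-1}-(1-L^{-1})X_i\big)$. The sequence $X_i$ is bounded, so the change in $\Psi$ telescopes:

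$$\frac\mu L\sum_{j\ge1}\Big((1-L^{-1})^{j-1}X_{a+j-1}-(1-L^{-1})^jX_{a+j}\Big)=\frac\mu LX_a=\mathcal ED_a^{(n)}(t)=\kappa .$$

The reaction of the downstream agents has cancelled out.

***Phase 3: Halving the scale.*** Suppose that $L\ge2$, that all agents after $a$ are nominal, and that $\Psi(a,t,L)\ge3/4$.

We use the classical decompositions of the geometric and exponential laws. Let $\alpha$ be zero with probability $1/2$ and a copy of $J_L$ otherwise. Let $\zeta$ be zero with probability $2^{-1/n}$ and a copy of $T_L$ otherwise. Take all variables independent. Comparing generating functions shows that $\alpha+J_{L/2}$ has the law of $J_L$, and that $\zeta+T_{L/2}$ has the law of $T_L$. Hence

$$\Psi(a,t,L)=\mathbb E\,\Psi(a+\alpha,t+\zeta,L/2).$$

Also, $\Pr(\alpha\ge L/2)=\frac12(1-L^{-1})^{L/2-1}\ge\frac14$. Some outcome therefore satisfies

$$\Psi(a+\alpha,t+\zeta,L/2)+\kappa\,1_{\{\alpha\ge L/2\}}\ge\Psi(a,t,L)+\frac\kappa4 .$$

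If $\alpha\ge L/2$ in this outcome, the first term is at least $1/2$ and all agents after $a+\alpha-L/2$ are nominal. Phase 2 then realizes the additional $\kappa$.

In either case, we obtain a scenario and a triple $(a',t',L/2)$ at which $\Psi$ is larger by at least $\kappa/4$. All agents after $a'$ remain nominal.

***Phase 4: Iteration.*** Start with all agents nominal. Let $\bar L$ be the largest power of two not exceeding $N/(48U)$. Inequality (13) with $i=a=0$ gives $\Psi(0,t_0,\bar L)\ge3/4$. Applying Phase 3 a total of $\log_2\bar L$ times produces a value of at least

$$\frac34+\frac\kappa4\log_2\bar L=\frac34+6U\,\frac{\log_2\bar L}{\log_2N}.$$

For large $N$ this exceeds $3U$, contradicting (12). ∎

### B. Comparison with Constant Gains

The next result shows that the loss is caused by the time variation of the gains.

**Proposition 1.** Let Assumptions 1–3 hold, and let the gains be known to be constant. Then $\rho^*\le C_n\epsilon$ on every graph, with $C_n$ depending only on $n$.

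***Proof***: Summing measurements along a tree gives $y_i$ within $H\epsilon$. Apply $u_i=U$ on $[0,nT]$. An $n$th difference then determines $g_i$ within $2^nH\epsilon/(UT^n)$. Let $\hat g_i$ be a nearest point to this estimate with $1\le|\hat g_i|\le\gamma$.

Let $W$ be the block of $I-P$ indexed by the agents. It is invertible by Assumption 1, and row $i$ of $W^{-1}$ involves only $i$ and its ancestors. After time $nT$, apply

$$u_i=\frac{\nu_i}{\hat g_i},\qquad\nu=y_0^{(n)}\mathbf 1+\beta W^{-1}\sigma,\qquad\beta=\frac{U-1}{\|W^{-1}\|},$$

with commands $\sigma_i\in\{-1,1\}$. Then $|u_i|\le U$. For large $T$,

$$\|z^{(n)}-\beta\sigma\|\le2U\max_i|g_i/\hat g_i-1|\le\beta/2 .$$

Sample with $q^n=\epsilon/\beta$ and hold the commands for $\tau=8n$ samples. At most $n$ windows in each hold overlap the preceding hold. Thus $z_i$ satisfies (4) with $a=\epsilon/4$ and $A=3\epsilon/2$, and it is measured within $\epsilon$. Lemma 1 and (2) finish the proof. ∎

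### C. Comparison with Memoryless Protocols

Consider the chain with $n=1$ and $g_i\in[1,\gamma]$. Call a protocol *memoryless* if

$$u_i=\phi_i(\tilde y_{10},\dots,\tilde y_{i,i-1},\dot y_0),$$

with locally Lipschitz, time-invariant functions $\phi_i$ taking values in $[-U,U]$.

**Theorem 4.** In this setting, let $k\ge1$ be an integer with $\gamma^{k-1}<U<\gamma^k$. There are $c,C>0$, depending only on $\gamma$ and $U$, with the following properties.

1. For large $N$, no memoryless protocol holds the width $c\epsilon N^{1/k}$.
2. From a synchronized start, a protocol of the form $u_i=\phi(-\tilde y_{i,i-1})$ ensures $\|z(t)\|\le C\epsilon N^{1/k}$ for all $t\ge0$.

***Proof of 1)***: Choose $\theta\in(0,1)$ so that $\Gamma=\gamma\theta^2>1$ and $\theta^2\Gamma^k>U$. Suppose that a width $\rho\ge\epsilon$ is held from $t_0$, and let $\dot y_0\equiv1$. A *run of speed $V$* for node $i$ is a subinterval of $[t_0,\infty)$ on which $\dot y_i=V$ and the measurements of agents $1,\dots,i$ are constant.

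During a run of speed $V\ge1$ for $i-1$, give agent $i$ the gain $1/\theta$ and zero noise. As long as $u_i\notin[\theta^2V,V]$, the derivative $\dot z_i=u_i/\theta-V$ keeps its sign and has magnitude at least $1-\theta$. Hence $u_i$ enters this interval within time $2\rho/(1-\theta)$. At that moment, change the gain to $V/u_i\in[1,\gamma]$. This freezes $z_i$ and $u_i$, so agent $i$ joins the run.

Let $L$ consecutive agents join in this way, where $V\le\Gamma^{k-1}$. Then raise their gains so that the $j$th has speed $V+(j/L)(\Gamma-1)V$. The gains stay at most $\Gamma/\theta^2=\gamma$. Each $z_i$ in the block changes at the rate $(\Gamma-1)V/L\le\gamma^k/L$. Noise can therefore keep all measurements constant for a time $\epsilon L/\gamma^k$.

A block of $L$ agents thus turns a run of speed $V$ and duration $3\rho L/(1-\theta)$ into a run of speed $\Gamma V$ and duration $\epsilon L/\gamma^k$. Let

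$$B=\Big\lceil\frac{3\gamma^k\rho}{(1-\theta)\epsilon}\Big\rceil .$$

Blocks of lengths $B^k,\dots,B$ produce a run of speed $\Gamma^k$ that is long enough for one more agent to join. That agent would need $u_i\ge\theta^2\Gamma^k>U$. So the chain is too short for this construction, and $N<(B+1)^k$. This proves 1).

***Proof of 2)***: Choose levels with $v_1>1$, $v_{s+1}>\gamma v_s$ and $v_k=U$. Put $c_0=1$, $c_s=\gamma v_s$, and

$$\Delta=\min_{1\le s\le k}(v_s-c_{s-1}),\qquad\bar\epsilon=2\epsilon,\qquad b=\frac{8\gamma U\bar\epsilon}{\Delta}N^{1/k},\qquad\theta_s=(s-1)b .$$

Let $\phi$ equal $v_s$ on $[\theta_s+\epsilon,\theta_{s+1}-\epsilon]$ for $s<k$, and $v_k$ on $[\theta_k+\epsilon,\infty)$. Extend it as an odd function, linear on the remaining intervals. Then

$$\begin{aligned}
y_{l-1}-y_l\le\theta_s-\bar\epsilon&\ \Rightarrow\ \dot y_l\le c_{s-1},\\
y_{l-1}-y_l\ge\theta_s+\bar\epsilon&\ \Rightarrow\ \dot y_l\ge c_{s-1}+\Delta .
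\end{aligned} \tag{14}$$

We prove by induction on $s$ that, at all times and for $j\le i$,

$$y_j-y_i\le(i-j)(\theta_s+\bar\epsilon)+R_s,\qquad R_s=2N\bar\epsilon\,(4\bar\epsilon/b)^{s-1}. \tag{15}$$

An agent farther than $\bar\epsilon$ from its predecessor moves toward it with speed above $1$. Induction on $i$ gives $|e_i|\le i\bar\epsilon$, and hence (15) for $s=1$.

For $s\ge2$, let $x_l(t)=y_l(t)-c_{s-1}t+l\theta_s$. The function $Q_l=\max_{0\le l'\le l}(x_{l'}-\bar\epsilon l')$ is nonincreasing in time. Indeed, a maximizing index either is $0$ or satisfies the first premise in (14).

Fix $t$ and $j\le i$. For $\tau\le t$, let $f(\tau)\le j$ be the least $l$ with $Q_l(\tau)\ge x_j(t)-\bar\epsilon j$. Then $f$ is nondecreasing, and

$$x_f(\tau)\ge x_j(t)-\bar\epsilon(j-f).$$

The induction hypothesis gives $x_j(\tau)-x_f(\tau)\ge(j-f)(b-\bar\epsilon)-R_{s-1}$. Since $\dot x_j\ge-2\gamma U$ and $b\ge4\bar\epsilon$, it follows that

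$$j-f\le\frac2b\big(R_{s-1}+2\gamma U(t-\tau)\big).$$

Consequently, for $l=f(\tau)$,

$$x_l(\tau)+\bar\epsilon l\ge x_j(t)+\bar\epsilon j-R_s-\Delta(t-\tau). \tag{16}$$

We extend (16) to all $l\ge f(\tau)$ by induction on $l$. The times with $f(\tau)<l$, if any, form an interval starting at $0$, on which (16) holds for $l-1$. At time $0$ it holds for $l$, because $x_l(0)\ge x_{l-1}(0)$. Wherever it fails for $l$, we have $x_l<x_{l-1}-\bar\epsilon$, so $\dot x_l\ge\Delta$ by (14). The right side of (16) has slope $\Delta$, so a failure cannot develop.

Taking $l=i$ and $\tau=t$ proves (15). For $s=k$ and $i=j+1$, we obtain

$$-z_i\le(k-1)b+\bar\epsilon+2\bar\epsilon N^{1/k}.$$

The same bound for $z_i$ follows because $\phi$ is odd. ∎

### D. Final Result

**Theorem 5.** Consider system (3) under Assumptions 1–3, with $n$, $\gamma>1$, $U>1$ and $\epsilon$ fixed. There are $c=c(n,U)>0$ and $C=C(n,\gamma,U)$ such that, for all sufficiently large $H$ and any initial states,

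$$\begin{aligned}
\rho^*&\le C\epsilon\log_2H&&\text{on every digraph of depth }H,\\
\rho^*&\ge c\,\epsilon\log_2H&&\text{on every directed tree of depth }H .
\end{aligned}$$

***Proof***: The first bound is Theorem 2. A longest branch of a directed tree is a chain whose agents have no other ancestors, so Theorem 3 gives the second. ∎

**Remark 4.** The constant $c$ does not depend on $\gamma$. Reducing the gain variation only postpones the logarithmic growth to deeper networks. For memoryless protocols, the size of the variation sets the exponent. For example, if $1<U<\gamma$, their width on the first-order chain is linear in $N$, whereas the indirect design achieves $O(\epsilon\log N)$.

## V. Conclusion

For drift-free integrator networks with bounded inputs and noisy relative sensing, unknown time-varying gains raise the worst-case optimal residual error from $O(\epsilon)$ to $\Theta(\epsilon\log H)$. Unknown control directions do not change this order. An indirect design attains it, and on first-order chains no time-invariant memoryless protocol does.

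The design relies on a common clock and delay-free relaying, and it does not treat the parametric drift of [1]. The optimal constants, the optimal width on individual graphs with cycles, and the boundary cases $U=\gamma^k$ of Theorem 4 are not determined here.

## Appendix

***A. Proof of Lemma 1***: Replace $\tau$ by its least multiple satisfying $\eta\le A\tau^n$, repeating commands accordingly. This preserves (4) and multiplies $\eta+A\tau^n$ by at most $2^n+1$. We prove $|x|\le CA\tau^n$ by induction on $n$. For $n=0$, this is the first inequality in (4).

For $n\ge1$, let $v=\nabla^{n-1}x$ and $E=(n+2^{n-1})A\tau$. The $(n-1)$th backward difference of $x$ with step $\tau$, divided by $\tau^{n-1}$, is an average of $v$ over the present and the preceding $(n-1)\tau$ samples. After $n\tau$ samples, its measured value $\hat v$ therefore satisfies

$$|\hat v-v|\le(n-1)A\tau+2^{n-1}\eta\,\tau^{1-n}\le E-A\tau .$$

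Introduce an outer command $\sigma'\in\{-1,1\}$ and set

$$\sigma=-\operatorname{sgn}(\hat v-4E\sigma'),$$

with either sign at a tie. Let $f=v-4E\sigma'$. If $|f|>E-A\tau$ at a decision instant, the next hold moves $f$ toward zero by an amount in $[a\tau,A\tau]$, without overshoot. Otherwise $|f|\le E$ at the end of the hold. Thus, over one hold,

$$|f|_{\rm new}\le\max(E,|f|-a\tau),\qquad|v|_{\rm new}\le\max(5E,|v|-a\tau).$$

The second inequality holds for either value of $\sigma'$. After a waiting time of at most $\tau+|v|/a$, we therefore have $|v|\le5E$ at decision instants and $|v|\le6E$ at all samples.

Let $J=\lceil8E/(a\tau)\rceil$, and keep $\sigma'$ constant on blocks of $\tau'=8J\tau$ samples. Each block after the waiting time starts with $|f|\le9E$. After its first $J$ holds, $|f|\le2E$ at every sample, so $\sigma'v\ge2E$. Summing over the block gives

$$\sigma'\sum v\ge(14EJ-6EJ)\tau=E\tau' .$$

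Hence $\sigma'$ satisfies (4) at order $n-1$, with parameters $(\tau',E,6E)$. Moreover, $\eta\le6E\tau'^{\,n-1}\le CA\tau^n$. The induction hypothesis proves the bound, and the waiting times give the stated dependence of $l_1$.

Under the last hypotheses of the lemma, $|\nabla^jx[l]|\le Al^{n-j}$ for $l\ge1$ and $j\le n$. At the induction step of order $j$, the parameter $a$ is of order $A\tau^{n-j}$. If that step starts at a time $O(\tau)$, its waiting time is therefore $O(\tau)$. So the total waiting time is $O(\tau)$, and during it $|x[l]|\le Al^n\le CA\tau^n$. ∎

***B. Proof of Lemma 2***: For $f\in\mathcal F$, define

$$G_f\psi=\int_0^\infty\psi(s)f(s)\,(1,s,\dots,s^{n-1},e^{-s})^T\,ds,\qquad\psi\in C_c^\infty(0,\infty).$$

This map is onto $\mathbb R^{n+1}$. Otherwise, a nontrivial combination $p$ of the listed functions would satisfy $pf=0$ almost everywhere. That is impossible, because the zeros of $p$ are isolated and $f\ne0$.

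Surjectivity on a fixed finite-dimensional subspace is a weak-∗ open condition on $f$, and $\mathcal F$ is weak-∗ compact. Hence there is one finite-dimensional space $\mathcal V\subset C_c^\infty(0,R)$, with $R<\infty$, on which every $G_f$ is onto. In a basis of $\mathcal V$, the maps $G_f$ form a compact convex set of matrices of full row rank. Define $\psi_f\in\mathcal V$ by the coordinates

$$G_f^T(G_fG_f^T)^{-1}(0,\dots,0,1)^T .$$

These are bounded Lipschitz functions of $G_f$. Let

$$h_f(s)=\int_0^s\frac{(s-s')^{n-1}}{(n-1)!}\,\psi_f(s')f(s')\,ds' .$$

The first $n$ moments of $\psi_ff$ vanish, so $h_f=0$ on $[R,\infty)$. The last moment equals $1$. The uniform bounds follow from the boundedness of the coordinates.

Finally, let $f-\bar f=w^{(n)}$. Integrating by parts $n$ times gives $\|G_f-G_{\bar f}\|\le C\sup|w|$, and hence $|\psi_f-\psi_{\bar f}|\le C\sup|w|$. Write

$$\psi_ff-\psi_{\bar f}\bar f=(\psi_f-\psi_{\bar f})f+\psi_{\bar f}\,w^{(n)} .$$

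On $[0,R]$, the first term contributes at most $C\sup|w|$ to $|h_f-h_{\bar f}|$. So does the second, after $n$ integrations by parts, whose only boundary term is $\psi_{\bar f}(s)w(s)$. Both functions vanish beyond $R$. ∎
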